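\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\Wb}{\bar{\mathcal W}_j}
\newcommand{\Xb}{\bar{\mathcal X}_j}
\newcommand{\Uj}{\mathcal U_j}

\title{Generic identifiability of subnetworks under full measurement:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

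\begin{document}
\maketitle

\begin{abstract}
Shi, Cheng and Van den Hof gave graphical conditions for generic identifiability of a set of modules entering one node of a fully measured dynamic network. Their setting allows unmeasured noise and known modules. It requires independent parametrization, a restriction on feedthrough terms and a structural rank condition on the known entries. We give a short, self-contained proof of their theorem, in both its path-based and its disconnecting-set-based form. The known modules are handled by one observation: a singular matrix whose diagonal cofactors are all nonzero has no zero cofactor. The conditions are sufficient, and they are necessary under the original openness assumption. Since that assumption turns out to exclude unknown modules of bounded order, necessity is also proved for competing models that include all small, strictly proper variations of the unknown transfer functions entering the node.
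\end{abstract}

\section{Introduction}

Interconnected dynamic systems are often modeled by directed graphs in which the vertices carry signals and the edges carry transfer functions, called modules \cite{GW,VDHB}. Before a module is estimated, one has to know whether the data determine it. Weerts, Van den Hof and Dankers \cite{WVD} formulated this question for parametrized model sets and answered it with rank conditions. Hendrickx, Gevers and Bazanella \cite{HGB} showed that, when a null set of models is disregarded, such ranks can be found by counting vertex disjoint paths.

Shi, Cheng and Van den Hof \cite{SCV} joined these two approaches in a setting with noise as a source of excitation and with modules that are known in advance. Their main result is a condition for generic identifiability of a subnetwork, expressed through paths in \cite[Theorem 3]{SCV} and through disconnecting sets in \cite[Theorem 4]{SCV}.

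The difficult step is the equality between generic rank and number of disjoint paths when some modules are known. If all edges are free, this equality is classical \cite{Lin,Wou,HGB}. The recent treatments of it in \cite{Wea,HMA} also concern free edges; known edges are handled in \cite{HMA} by Gr\"obner bases. With known edges, one can no longer give the edges of the chosen paths the value one and all other edges the value zero. The proof in \cite{SCV} therefore selects a term of a determinant with as many unknown factors as possible. It then splits the complementary minor recursively into triangular blocks, using the theorems of Menger and van der Woude, and bounds the rank from above by a separate cut argument. This takes five lemmas \cite[Lemmas 1, 3, 5--7]{SCV}. The follow-up paper \cite{SCV2} quotes the result. Block triangularization is also the standard tool for matrices with both fixed and free entries \cite{Mur}.

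The aim of this paper is a simpler proof of the whole theorem. There are three simplifications.
\begin{enumerate}[label=(\roman*)]
\item Known modules are handled by a short induction on cofactors (Lemma~\ref{lem:cof}). The rank equality then follows in both directions at once, without a block decomposition, a min--max theorem or an earlier rank theorem.
\item Sufficiency and necessity are read off from one kernel condition. A single explicit perturbation replaces the two cases and the Nyquist argument of \cite[Lemma 4]{SCV}.
\item The disconnecting-set condition implies the same kernel condition directly. This removes the splicing of path families in \cite[Lemmas 8 and 9]{SCV}.
\end{enumerate}

Several ingredients are borrowed. The kernel condition is the counterpart of the one in \cite[Section V-A]{HGB}, and the uniqueness of the noise factor is due to \cite{WVD}. The correspondence between disjoint paths and transversals is that of Ingleton and Piff \cite{IP}; see Ardila \cite{Ard} for its linear-algebraic meaning. The study of transversals through generic matrices goes back to Frobenius and to Edmonds \cite{Edm}, and Kung \cite{Kun} used identities between cofactors for this purpose. What we add is the induction in Lemma~\ref{lem:cof}, which accommodates known entries, and the short route from it to the theorem.

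Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:alg} gives the kernel condition. The path-based and disconnecting-set-based results are proved in Sections~\ref{sec:path} and~\ref{sec:cut}. Two standard facts are used, and both are proved in the Appendix.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Dynamic networks}

A network model $M=(G,R,H,\Lambda)$ describes $L$ measured internal signals by
\[
w=G(q)w+R(q)r+H(q)e .
\]
Here $q^{-1}$ is the delay, $r$ is a measured excitation, and $e$ is an unmeasured white noise with $p\le L$ components and covariance $\Lambda$. We write $X=[R\ \ H]$, and for a rational matrix $A$ we put $A^\infty=\lim_{z\to\infty}A(z)$ and $A^*(z)=A^T(1/z)$. Our assumptions are numbered as in \cite{SCV}. The first one is part of what we mean by a model.

\begin{assumption}\label{a1}
The matrices $G$, $X$ and $(I-G)^{-1}$ are rational, proper and stable. The diagonal of $G$ is zero, and the principal minors of $I-G^\infty$ are nonzero. The top $p\times p$ block $H_a$ of $H$ has $H_a^\infty=I$ and a stable inverse. The matrix $\Lambda$ is positive definite.
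\end{assumption}

The \emph{data} of a model are the transfer matrix $(I-G)^{-1}R$ and the disturbance spectrum $P\Lambda P^*$, where $P=(I-G)^{-1}H$.

Let $\W$ be the set of internal signals, $\X$ the set of components of $r$ and $e$, and $\V=\W\cup\X$. Define
\[
N=\begin{bmatrix}G-I& X\end{bmatrix},\qquad
T=\begin{bmatrix}(I-G)^{-1}X\\ I\end{bmatrix},
\]
indexed by $\W\times\V$ and $\V\times\X$, respectively. Subscripts select rows and columns, and linear algebra is done over the field $\mathbb R(q)$. For a vector $s$ indexed by $\V$,
\begin{equation}\label{eq:ker}
Ns=0\quad\Longleftrightarrow\quad s=Ts_{\X}.
\end{equation}

\subsection{Model sets}

A model set is a rationally parametrized family $\M=\{M(\theta):\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^n$ has positive Lebesgue measure. Thus every entry of $G$ and $X$ is a quotient of polynomials in $q^{-1}$ of bounded degree. Their coefficients are polynomials in the parameters or, more generally, real analytic functions on a connected open domain. An entry is \emph{unknown} if it depends on $\theta$, and \emph{known} otherwise.

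\begin{assumption}\label{a2}
Either (a) $G^\infty(\theta)=0$ for all $\theta$, or (b) $H^\infty\Lambda(H^\infty)^T$ is diagonal for all $\theta$ and the parametrized model has no algebraic loops. As in \cite[Proposition 2]{WVD}, the latter means that one ordering of $\W$ makes every $G^\infty(\theta)$ triangular.
\end{assumption}

\begin{assumption}\label{a3}
Different unknown entries depend on disjoint groups of parameters.
\end{assumption}

Let $\mathbb G^\star$ consist of the matrices $G$, of any order, that obey Assumption~\ref{a1}, have the known entries prescribed by $\M$, and are strictly proper wherever $\M$ prescribes this.

\begin{assumption}\label{a4}
The set $\{G(\theta):\theta\in\Theta\}$ is open in $\mathbb G^\star$ for the $H_\infty$ norm.
\end{assumption}

\begin{assumption}\label{a5}
Every submatrix of $N$ without unknown entries attains its structural rank, that is, the largest rank of a matrix with its pattern of zeros.
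\end{assumption}

An unknown entry equals a prescribed rational function only on a null set of its own parameters, because this equality imposes a nontrivial analytic equation on them.

\subsection{Network identifiability}

Fix a node $w_j$. Let $\W_j$ consist of the $w_i$ for which $G_{ji}$ is unknown, and let $\X_j$ consist of the $x\in\X$ for which $X_{jx}$ is known, possibly as zero. The target modules are $G_{j\Wb}$ for a given $\Wb\subseteq\W_j$. The remaining inputs form the set $\Uj=\W_j\setminus\Wb$.

\begin{definition}\label{def:id}
The target is \emph{identifiable at $\theta$ against} a class $\C$ of models if every model in $\C$ with the data of $M(\theta)$ has the target modules of $M(\theta)$. It is \emph{generically identifiable against} $\C$ if this holds for almost all $\theta\in\Theta$.
\end{definition}

For $\C=\M$ this is generic identifiability \emph{in} $\M$ from $(w,r)$, as defined in \cite{SCV}. Following \cite{HGB}, we also allow competing models of higher order. A \emph{variation} of $M(\theta)$ is a model obtained from it by adding stable, strictly proper rational functions to unknown entries of $G$ and $X$. Let $\M^\star\supseteq\M$ be the class of all variations of members of $\M$. Variations preserve the known entries, the feedthrough terms and $\Lambda$.

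A class $\C$ is \emph{open at $w_j$} if, for every $\theta$, it contains all variations of $M(\theta)$ that affect only row $j$ and are sufficiently small in the $H_\infty$ norm. The class $\M^\star$ is an example.

\begin{lemma}[cf.\ {\cite[Propositions 1 and 2]{WVD}}]\label{lem:spec}
Under Assumption~\ref{a2}, two models in $\M^\star$ with the same data have the same matrix $T$.
\end{lemma}

This is the usual uniqueness of a spectral factor; a proof is given in the Appendix.

\subsection{Graphs and problem formulation}

The graph of $\M$ has vertex set $\V$. It has an edge from $u\in\V$ to $v\in\W$ if $u\ne v$ and $N_{vu}$ is not a known zero. In particular, no edge enters $\X$. A single vertex counts as a path. The largest number of vertex disjoint paths from $\V_1$ to $\V_2$ is denoted by $b_{\V_1\to\V_2}$. A \emph{$\V_1$--$\V_2$ disconnecting set} is a subset of $\V$ that meets every path from $\V_1$ to $\V_2$, possibly at an end vertex.

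The problem is to decide generic identifiability of the target from this graph.

\section{An algebraic condition for identifiability}\label{sec:alg}

At a given $\theta$, consider the following condition on row vectors $\delta$ indexed by $\W_j$:
\begin{equation}\label{eq:K}
\delta\,T_{\W_j\X_j}=0\quad\Longrightarrow\quad\delta_{\Wb}=0 .
\end{equation}
It says that the left kernel of $T_{\W_j\X_j}$ is no larger than the left kernel of $T_{\Uj\X_j}$ padded with zeros. By comparing dimensions, \eqref{eq:K} is equivalent to
\begin{equation}\label{eq:rank}
\rank T_{\W_j\X_j}=|\Wb|+\rank T_{\Uj\X_j}.
\end{equation}

\begin{lemma}\label{lem:alg}
Let Assumption~\ref{a2} hold and fix $\theta$. If \eqref{eq:K} holds, the target is identifiable at $\theta$ against $\M^\star$. If \eqref{eq:K} fails, it is not identifiable at $\theta$ against any class that is open at $w_j$.
\end{lemma}

\begin{proof}
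Let $M'\in\M^\star$ have the data of $M(\theta)$. By Lemma~\ref{lem:spec} the two models share $T$, so
\[
(G'-G)T_{\W\X}=X-X'.
\]
Row $j$ of this equation, restricted to the columns $\X_j$, reads $(G'-G)_{j\W_j}T_{\W_j\X_j}=0$. Hence \eqref{eq:K} gives $G'_{j\Wb}=G_{j\Wb}$.

Now let $\delta$ violate \eqref{eq:K}. After scaling, its entries are polynomials in $q^{-1}$ without constant term. Let $E$ be the $L\times L$ matrix with $E_{j\W_j}=\delta$ and zeros elsewhere, and put
\begin{equation}\label{eq:pert}
G'=G+\varepsilon E,\qquad X'=X-\varepsilon ET_{\W\X},\qquad \Lambda'=\Lambda .
\end{equation}
Since $ET_{\W\X_j}=0$, only unknown entries of row $j$ change. The increments are stable and strictly proper. By the Neumann series, $I-G'$ and $H_a'$ have proper stable inverses for small $\varepsilon>0$. So \eqref{eq:pert} is an arbitrarily small variation of $M(\theta)$. It has the same data, because $(I-G')T_{\W\X}=X'$, and different target modules, because $\delta_{\Wb}\neq0$.
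\end{proof}

\section{Path-based conditions for generic identifiability}\label{sec:path}

It remains to compute the ranks in \eqref{eq:rank}. A \emph{transversal} of a square submatrix of $N$ is a set of its entries, one in each row and each column, none of which is a known zero. The next lemma is the key step, and its proof is the only one that appeals to Assumptions~\ref{a3} and~\ref{a5} directly.

\begin{lemma}\label{lem:cof}
Let Assumptions~\ref{a3} and~\ref{a5} hold. For almost all $\theta$, a square submatrix of $N$ is nonsingular if and only if it has a transversal.
\end{lemma}

\begin{proof}
Without a transversal, every term of the determinant vanishes. As there are finitely many submatrices, it suffices to show that a $k\times k$ submatrix $B$ with a transversal is nonsingular for almost all $\theta$. We use induction on $k$, the empty determinant being $1$.

If all entries of $B$ are known, Assumption~\ref{a5} applies. Otherwise choose an unknown entry $a$ and write $\det B=ca+d$, where $c$ is the cofactor of $a$. By Assumption~\ref{a3}, neither $c$ nor $d$ depends on the parameters of $a$.

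Order the columns so that the transversal is the diagonal. By induction, all diagonal cofactors of $B$ are nonzero for almost all $\theta$. Suppose that $B$ is singular at such a $\theta$. Then $\rank B=k-1$ and $B\adj B=0$, so $\adj B=uv^T$ for some vectors $u,v$. All products $u_iv_i$ are nonzero, hence so are all products $u_iv_l$. Thus \emph{every} cofactor is nonzero. In particular $c\ne0$ and $a=-d/c$. For each value of the other parameters, this confines the parameters of $a$ to a null set. Fubini's theorem completes the induction.
\end{proof}

\begin{proposition}\label{prop:rank}
Let Assumptions~\ref{a3} and~\ref{a5} hold. For almost all $\theta$,
\[
\rank T_{\bar\V\bar\X}=b_{\bar\X\to\bar\V}\qquad\text{for all }\bar\X\subseteq\X,\ \bar\V\subseteq\V .
\]
\end{proposition}

\begin{proof}
Take $\theta$ as in Lemma~\ref{lem:cof}. It suffices to show, for $\Y\subseteq\X$ and $\Z\subseteq\V$ of equal size $m$, that $T_{\Z\Y}$ is nonsingular if and only if there are $m$ disjoint paths from $\Y$ to $\Z$. Both statements fail if $\Z$ meets $\X\setminus\Y$. So assume $\Z\subseteq\W\cup\Y$, and put $\F=(\W\cup\Y)\setminus\Z$. Then $|\F|=L$.

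By \eqref{eq:ker}, the kernels of $T_{\Z\Y}$ and of $N_{\W\F}$ both parametrize the solutions of $Ns=0$ that vanish outside $\F$. Hence $T_{\Z\Y}$ is nonsingular exactly when $N_{\W\F}$ is. By Lemma~\ref{lem:cof}, this happens exactly when there is a bijection $\sigma:\F\to\W$ that sends each vertex to itself or to one of its out-neighbors.

Given $m$ disjoint paths from $\Y$ to $\Z$, define $\sigma$ by sending each nonterminal path vertex to its successor and fixing the rest of $\F$. Conversely, given $\sigma$, start at each vertex of $\Y$ and apply $\sigma$ as long as it is defined. Since $\sigma$ is injective and takes no value in $\Y$, no vertex occurs twice, either in one sequence or in two. The sequences are therefore $m$ disjoint paths, and they end in $\Z$.
\end{proof}

\begin{theorem}\label{thm:path}
Let $\M$ satisfy Assumptions~\ref{a2}, \ref{a3} and~\ref{a5}, and consider the conditions
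\begin{equation}\label{eq:path}
b_{\X_j\to\Wb}=|\Wb|,\qquad b_{\X_j\to\W_j}=b_{\X_j\to\Wb}+b_{\X_j\to\Uj}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:path} holds, then $G_{j\Wb}$ is generically identifiable in $\M$, and even against $\M^\star$.
\item If $G_{j\Wb}$ is generically identifiable against some class that is open at $w_j$, then \eqref{eq:path} holds.
\item If $G_{j\Wb}$ is generically identifiable in $\M$ and Assumption~\ref{a4} holds, then \eqref{eq:path} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
We always have $b_{\X_j\to\W_j}\le b_{\X_j\to\Wb}+b_{\X_j\to\Uj}\le|\Wb|+b_{\X_j\to\Uj}$. Therefore \eqref{eq:path} is equivalent to the single equation
\begin{equation}\label{eq:one}
b_{\X_j\to\W_j}=|\Wb|+b_{\X_j\to\Uj}.
\end{equation}
By Proposition~\ref{prop:rank}, for almost all $\theta$ this equation is the same as \eqref{eq:rank}, and hence as \eqref{eq:K}. Lemma~\ref{lem:alg} now gives (a) and (b).

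For (c), suppose that some $G_{ji}$ is unknown, and fix $\theta$ and a small $\varepsilon>0$. For every $k\ge1$, adding $\varepsilon q^{-k}$ to this entry gives a matrix at distance $\varepsilon$ from $G(\theta)$, which lies in $\mathbb G^\star$ by the Neumann series. By Assumption~\ref{a4}, all these matrices occur in $\M$. Their orders are unbounded, which is impossible. Hence $\W_j$ is empty, and \eqref{eq:path} holds.
\end{proof}

Parts (a) and (c) give \cite[Theorem 3]{SCV} as stated there. The proof of (c) shows that Assumption~\ref{a4} cannot be met by a model set of bounded order with an unknown module. The substantive converse is thus (b). Together with (a), it shows that \eqref{eq:path} is necessary and sufficient for generic identifiability against $\M^\star$.

Openness in (b) concerns row $j$ of both $G$ and $X$. If row $j$ of $X$ is known, then \eqref{eq:pert} changes only $G$, as in \cite[Lemma 4]{SCV}. In general the correction of $X$ in \eqref{eq:pert} is needed, and freedom in $G$ alone does not give necessity even if the bound on the order is lifted.

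\begin{example}
Let $w_1=G_{12}w_2+\rho r+e$ and $w_2=r$, with $G_{12}=\gamma q^{-1}$, $\Lambda=1$ and $\theta=(\gamma,\rho)\in\mathbb R^2$. Assumptions~\ref{a1}--\ref{a3} and~\ref{a5} hold. There is no path from $\X_1=\{e\}$ to $w_2$, so \eqref{eq:path} fails for the target $G_{12}$. Let the competing models have any stable, strictly proper $G_{12}$ and any real $\rho$. Their matrices $G$ fill all of $\mathbb G^\star$. Nevertheless $G_{12}$ is identifiable, since it is the strictly proper part of the transfer function from $r$ to $w_1$.
\end{example}

\section{Disconnecting-set-based conditions}\label{sec:cut}

The second form of the result, \cite[Theorem 4]{SCV}, names the vertices that have to be excited. One implication uses Menger's theorem \cite{Sch}, in the following form: there is an $\X_j$--$\Uj$ disconnecting set of size $b_{\X_j\to\Uj}$. The Appendix shows that this too follows from Lemma~\ref{lem:cof}.

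\begin{theorem}\label{thm:cut}
In the setting of Theorem~\ref{thm:path}, each of the following is equivalent to \eqref{eq:path}.
\begin{enumerate}[label=(\alph*)]
\item Some $\X_j$--$\Uj$ disconnecting set $\D$ satisfies $b_{\X_j\to\Wb\cup\D}=|\Wb|+|\D|$.
\item For some $\Xb\subseteq\X_j$, some $\Xb$--$\Uj$ disconnecting set $\D$ satisfies $b_{\Xb\to\Wb\cup\D}=|\Wb|+|\D|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq:path}. As in \cite{SCV}, take an $\X_j$--$\Uj$ disconnecting set $\D$ of size $b_{\X_j\to\Uj}$. By \eqref{eq:one} there are $|\Wb|+|\D|$ disjoint paths from $\X_j$ to $\W_j$. Stop each path that ends in $\Uj$ at its first vertex in $\D$. All the paths now end in $\Wb\cup\D$, which has no room for more. This proves (a), and (a) is a special case of (b).

Assume (b), and take $\theta$ as in Proposition~\ref{prop:rank}. The matrix $T_{(\Wb\cup\D)\Xb}$ has rank $|\Wb|+|\D|$, so $\Wb$ and $\D$ are disjoint and its rows are independent. Every path from $\Xb$ to $\D\cup\Uj$ meets $\D$, so $\rank T_{(\D\cup\Uj)\Xb}\le|\D|$. Hence $T_{\Uj\Xb}=KT_{\D\Xb}$ for some matrix $K$. If $\delta\,T_{\W_j\X_j}=0$, the columns $\Xb$ give
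\[
\delta_{\Wb}T_{\Wb\Xb}+\delta_{\Uj}K\,T_{\D\Xb}=0,
\]
and independence forces $\delta_{\Wb}=0$. Thus \eqref{eq:K} holds, which at this $\theta$ is equivalent to \eqref{eq:path}.
\end{proof}

\section{Conclusion}

Under the assumptions of \cite{SCV}, the path-based and disconnecting-set-based conditions are two expressions of one kernel condition. The passage from that condition to the graph rests on the rank-one form of the adjugate of a singular matrix. This reduces generic nonsingularity to submatrices that are entirely known, where Assumption~\ref{a5} applies. The proof also makes clear which variations are used for necessity: those of the unknown transfer functions entering the output node, including the entries of $R$ and $H$.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:spec}}

Number the two models $0$ and $1$. We must deduce $P_1=P_0$ from $P_1\Lambda_1P_1^*=P_0\Lambda_0P_0^*$. The matrix $J_i=[H_{a,i}^{-1}\ \ 0](I-G_i)$ is a proper stable left inverse of $P_i$. Multiplying the identity on the right by $J_1^*\Lambda_1^{-1}$ gives
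\[
P_1=P_0Q,\qquad Q=\Lambda_0(J_1P_0)^*\Lambda_1^{-1}.
\]
This formula shows that $Q$ has no poles in $|z|\le1$. Since also $Q=J_0P_1$, it has none in $|z|\ge1$ or at infinity. So $Q$ is constant, and $Q\Lambda_1Q^T=\Lambda_0$. The top $p\times p$ blocks $\Gamma_i$ of $P_i^\infty$ satisfy $\Gamma_1=\Gamma_0Q$.

Under Assumption~\ref{a2}(a) we have $\Gamma_0=\Gamma_1=I$, so $Q=I$. Under Assumption~\ref{a2}(b), the first block column of $H_i^\infty\Lambda_i(H_i^\infty)^T$ is $H_i^\infty\Lambda_i$, so $\Lambda_i$ is diagonal and $H_i^\infty=[I\ \ 0]^T$. Then $\Gamma_i$ is a principal submatrix of $(I-G_i^\infty)^{-1}$. In the common ordering, $\Gamma_0$, $\Gamma_1$ and hence $Q$ are therefore triangular with unit diagonal. The two sides of $Q\Lambda_1=\Lambda_0Q^{-T}$ are triangular in opposite directions, so again $Q=I$. \qed

\subsection*{Proof of the case of Menger's theorem used in Section~\ref{sec:cut}}

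The argument adapts Edmonds' proof of K\H{o}nig's theorem \cite{Edm}. Take $\theta$ as in Lemma~\ref{lem:cof}, and consider the solutions of $Ns=0$ that vanish on $\Uj$ and on $\X\setminus\X_j$. By \eqref{eq:ker} and Proposition~\ref{prop:rank}, they form a space of dimension $|\X_j|-b_{\X_j\to\Uj}$. Let $\cS$ be the union of their supports. The space is then the kernel of $A=N_{\W\cS}$, and every column of $A$ is a combination of the others.

Let $\D$ consist of the vertices outside $\cS$ that lie in $\X_j$ or have an in-neighbor in $\cS$. On a path from $\X_j$ to $\Uj$, the first vertex outside $\cS$ lies in $\D$. So $\D$ is a disconnecting set.

The nonzero rows of $A$ are those in $(\cS\cup\D)\setminus\X_j$, and there are $|\cS|+|\D|-|\X_j|$ of them. Suppose that one of them, row $v$, is a combination of the others, and choose $u$ with $A_{vu}\neq0$. Deleting row $v$ and then column $u$ preserves the rank, so some nonsingular submatrix of size $\rank A$ avoids both. Adding $A_{vu}$ to one of its transversals gives, by Lemma~\ref{lem:cof}, a larger nonsingular submatrix of $A$, a contradiction. The nonzero rows are therefore independent. Hence $\dim\ker A=|\X_j|-|\D|$, and $|\D|=b_{\X_j\to\Uj}$. \qed

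\end{document}
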